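# The Exact Value of Noisy Labels for Local Flow Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Back de Luca, Fountoulakis and Yang use noisy node labels for local graph clustering by giving weight $\epsilon$ to edges whose endpoints disagree and then running flow diffusion. They prove an accuracy guarantee for dense random clusters at $\epsilon=0$, and pose two conjectures on when a positive $\epsilon$ is better. We determine the limiting worst-case F1 score of this method in their model, for every fixed $\epsilon\in[0,1]$ and for polynomial cluster degrees outside a discrete set of critical windows. An explicit formula is guaranteed whatever the graph outside the cluster, and one outside graph shows that neither tuning the source mass nor taking sweep cuts improves on it. The score drops each time the cluster density passes below one of $k^{-1/2},k^{-2/3},k^{-3/4},\dots$, where $k$ is the cluster size. Any informative labels strictly raise it. Measured by this score, the first conjecture is true for dense clusters and already false on the next step. The second conjecture is false for every outside graph.

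## 1 Introduction

Local graph clustering looks for a small cluster around a seed node while reading only a small part of the graph. Back de Luca, Fountoulakis and Yang [1] model side information for this task by noisy binary labels. Their method multiplies the weight of each cross-label edge by $\epsilon$, diffuses mass from the seed, and returns the nodes that overflow.

Their analysis concerns a random cluster of size $k$ and edge density $p\gg\sqrt{\log k/k}$. It treats only $\epsilon=0$, which discards every mislabeled node of the cluster. A positive $\epsilon$ can reach those nodes, but it also lets more mass escape. Appendix B of [1] leaves this trade-off open and states two conjectures about it. Comparing two weights requires upper and lower bounds that agree in the leading constant, which leads to the following problem.

***The value of label-based weights:*** *Given the label accuracy, the cluster density and the weight $\epsilon$, what is the best F1 score that flow diffusion can guarantee? Which $\epsilon$ maximizes it?*

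We contribute the following.

1. We give a formula for the score and prove that it is guaranteed for every graph outside the cluster.
2. We construct an outside graph on which the formula cannot be exceeded, even if the source mass and the sweep cut are chosen with knowledge of the cluster. This shows how far the constant and the density assumption of [1] can be improved.
3. We decide both conjectures. We also show that informative labels always improve the guarantee, and that for such labels $\epsilon=0$ is optimal once the cluster is sparse enough.

### 1.1 Related work

Flow diffusion is due to [2], and its $\ell_2$ version is studied further in [3]. The local random model comes from the analysis of $\ell_1$-regularized PageRank in [4]. The closest results to ours are Theorem 3.5 of [5] and Theorem A.1 of [1]. Both find a source mass that fills a dense cluster through paths of length two, and both count all remaining mass as potential false positives. We identify the part of that mass which can actually produce false positives. The lower bound in [1] is for the unweighted graph. It counts the outside neighbors of the seed, of which there are $o(k)$ in our regime.

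Hard instances for PageRank in other models appear in [6, 7]. Among recent work, [8] replaces fixed label weights by an $\ell_1$ diffusion and proves recovery under a metric separation condition, and [9] tests membership in clusters with sparse boundary inside an arbitrary graph. Global recovery of one community with side information is studied in [10]. None of these determines the accuracy of label-weighted flow diffusion.

We borrow two ideas. Flow diffusion with unit capacities is the divisible sandpile [11], and we work with its odometer. Random walk on a random graph of polynomial degree mixes in a fixed number of steps [12], and we prove the two-type version that we need.

## 2 Notations and background

Let $G=(V,E)$ have $n$ nodes, and let $K\subset V$ be the target cluster, with $|K|=k$. Node $i$ has label $y_i\in\{0,1\}$. Write $K_c$ and $O_c$ for the nodes with label $c$ inside and outside $K$. The label accuracies are $a_1=|K_1|/k$ and $a_0=|O_0|/(n-k)$.

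Put $w_{cc'}=1$ if $c=c'$ and $w_{cc'}=\epsilon$ otherwise. In the weighted graph $G^w$, an edge $ij$ has weight $w_{ij}=w_{y_iy_j}$. The weighted degree is $\deg_w$ and the Laplacian is $\mathcal L$. Taking $\epsilon=1$ ignores the labels.

As in the analysis of [1], all sink capacities equal 1. Flow diffusion with source mass $\theta$ at a seed $s$ computes
$$x=\arg\min_{x\ge0}\ \tfrac12x^T\mathcal Lx+x^T(\mathbf 1-\theta\mathbf 1_s).$$
The minimizer exists and is unique when the component of $s$ in $G^w$ has more than $\theta$ nodes. We then call the problem feasible. The mass held by the nodes is $h=\theta\mathbf 1_s-\mathcal Lx$, and the optimality conditions read
$$\deg_w(i)\,x_i=(I_i-1)_+,\qquad h_i=\min\{I_i,1\},\qquad I_i:=\theta\mathbf 1_s(i)+\sum_{j\sim i}w_{ij}x_j. \tag{1}$$
Since $\sum_ih_i=\theta$, we have $|\mathrm{supp}(x)|\le\theta$.

A *sweep set* is a nonempty $C\subseteq\mathrm{supp}(x)$ with $x_i\ge x_j$ for all $i\in C$ and $j\notin C$. We use the standard score
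$$\mathrm{F1}(C)=\frac{2|C\cap K|}{|C|+k}.$$
The formula displayed in [1] is $k/(k+|C\triangle K|/2)$, which gives $2/3$ to the empty set. Our formal theorem counts true and false positives, so it applies to either score.

## 3 Label-based edge weights have an exact accuracy limit

**Definition 3.1** (Local random model [1, 4]). The labels are fixed first. Pairs inside $K$ are then joined with probability $p$, and pairs with one node in $K$ with probability $q$, all independently. The *outside graph*, on $V\setminus K$, is arbitrary.

Put $d=pk$ and $\gamma=\frac{p(k-1)}{q(n-k)}$. "With high probability" means with probability tending to 1 as $k\to\infty$.

**Assumption 3.2.** The accuracies converge to $a_0,a_1\in[1/2,1)$ and the ratio converges to $\gamma\in(0,\infty)$. The weight $\epsilon\in[0,1]$ is fixed, and $s$ is a fixed node of $K_1$. For a fixed integer $L\ge2$,
$$d^{L-1}=o(k)\qquad\text{and}\qquad k=o(d^L).$$

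Thus $L=2$ means $k^{-1/2}\ll p\ll1$, and $L=3$ means $k^{-2/3}\ll p\ll k^{-1/2}$.

A node of $K$ has about $b_cd$ neighbors in $K_c$ and $g_cd$ neighbors in $O_c$, where
$$b_1=a_1,\qquad b_0=1-a_1,\qquad g_1=(1-a_0)/\gamma,\qquad g_0=a_0/\gamma.$$
One diffusion step inside $K$ is therefore described by the $2\times2$ matrix
$$Q_{cc'}=\frac{w_{cc'}b_{c'}}{D_c},\qquad D_c=\sum_{c'}w_{cc'}(b_{c'}+g_{c'}).$$
Put $\mu_j(c)=(Q^j)_{1c}$, $|\mu_j|=\mu_j(0)+\mu_j(1)$ and $r=Q_{10}/(1-Q_{11})$. Define
$$\ell=1-|\mu_{L-1}|,\qquad \tau_1=\frac{b_1}{\mu_L(1)},\qquad \tau_0=\frac{b_0+rb_1}{\mu_L(0)+r\mu_L(1)},\qquad f_c=\ell\tau_c, \tag{2}$$
with $\tau_0=f_0=\infty$ when $\epsilon=0$.

Informally, almost no mass settles in $K$ during the first $L-1$ steps, because only $o(k)$ of its nodes have been reached. Step $L$ spreads the surviving mass evenly over each class, and $K_c$ fills when $\theta$ reaches $\tau_ck$. Mass that escapes from step $L$ onward leaves in pieces too small to fill a node. The fraction $\ell$ that escapes earlier leaves in large pieces, and a suitable outside graph turns each unit of it into a false positive. Filling $K_c$ thus costs $f_ck$ false positives. The better of the two options scores
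$$\Phi_L(\epsilon)=\max\left\{\frac{2a_1}{1+a_1+f_1},\ \frac{2}{2+f_0}\right\}.$$

### 3.1 Matching bounds under the random graph model

**Theorem 3.3** (Simplified version). *Let Assumption 3.2 hold and fix $\delta>0$.*

1. *Suppose $n/k\to\infty$. There is a source mass $\theta=O(k)$, depending only on the parameters, such that with high probability $\mathrm{F1}(\mathrm{supp}(x))\ge\Phi_L(\epsilon)-\delta$ for every outside graph.*
2. *There is a labeled outside graph, independent of $\epsilon$ and with $k\ll n\le k^{O(1)}$, on which with high probability $\mathrm{F1}(C)\le\Phi_L(\epsilon)+\delta$ for every $\theta\le k^2$ and every sweep set $C$. If $d^{L-1}\log k=o(k)$, the labels can be generated by independent flips.*

The formal version is Theorem A.1. To compare with [1], put
$$\beta=1+\frac{1-a_0}{a_1\gamma}.$$
At $\epsilon=0$ we have $f_1=a_1(\beta^L-\beta)$. For $L=2$ this is
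$$f_1=\frac{1-a_0}{\gamma}+\frac{(1-a_0)^2}{a_1\gamma^2},$$
which is exactly the false-positive count in the simplified Theorem 3.4 of [1]. The formal Theorem A.1 of [1] yields only the larger count $a_1(\beta^2-1)$. So in our regime, Theorem 3.3 proves the smaller count and shows that it is optimal among outputs with non-vanishing recall.

The density assumption can be relaxed to $p\gg k^{-1/2}$, and the exponent cannot be lowered. For $k^{-2/3}\ll p\ll k^{-1/2}$ the count rises to $a_1(\beta^3-\beta)$. No choice of weight avoids the decay in $L$.

**Corollary 3.4.** *For every $L\ge2$,*
$$\frac{2}{3+\beta^L-\beta}\le\Phi_L(0)\le\sup_\epsilon\Phi_L(\epsilon)\le\frac{2}{2+\beta^L-\beta}.$$
*Moreover, some $\epsilon<1$ has $\Phi_L(\epsilon)>\Phi_L(1)$ if and only if $a_0+a_1>1$.*

The second statement compares worst-case guarantees. Condition (6) of [1] compares the two diffusions on each instance, but it eventually fails whenever $p\to0$ with $\gamma$ and $a_1<1$ fixed.

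### 3.2 The choice of edge weight

The conjectures of [1] are as follows.

- **Conjecture 1.** If $(1-a_1)pk>a_0q(n-k)$, then a positive $\epsilon$ is preferable.
- **Conjecture 2.** If $(1-a_1)p^2k<a_0q^2(n-k)$, then $\epsilon=0$ is preferable.

They refer to the F1 score from a seed in $K_1$, and they do not specify the outside graph. For Conjecture 1 we use the worst-case score $\Phi_L$. Its hypothesis gives $b_0\ge g_0$ in the limit, and it holds for large $k$ if $b_0>g_0$.

**Theorem 3.5.**

1. *If $b_0\ge g_0$, then $\Phi_2(\epsilon)>\Phi_2(0)$ for $\epsilon=(1-a_0)/(2a_0)$.*
2. *There are parameters with $b_0>g_0$ such that $\Phi_3(\epsilon)<\Phi_3(0)$ for all $\epsilon\in(0,1]$.*
3. *For any $\gamma$ and any accuracies with $a_0+a_1>1$, the unique maximizer of $\Phi_L$ is $\epsilon=0$ for all sufficiently large $L$.*

For example, with $a_1=1/2$, $a_0=2/3$ and $\gamma=4/3$, formula (2) gives these values of $\Phi_L(\epsilon)$.

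| | $\epsilon=0$ | $\epsilon=1/2$ | $\epsilon=1$ |
|---|---|---|---|
| $L=2$ | 0.533 | **0.621** | 0.604 |
| $L=3$ | **0.410** | 0.375 | 0.357 |

Under Assumption 3.2, the hypothesis of Conjecture 2 requires $q/p$ to stay bounded away from zero. Here the counterexample does not depend on the outside graph.

**Theorem 3.6.** *Let Assumption 3.2 hold with $L=2$ and $q/p\to\rho\in(0,1)$. Fix $a_1,\gamma,\rho$ and $\delta>0$. If $a_0<1$ is close enough to 1, then with $\epsilon=\sqrt{1-a_0}$ and a suitable $\theta=O(k)$, with high probability $\mathrm{F1}(\mathrm{supp}(x))\ge1-\delta$ for every outside graph. With $\epsilon=0$, every sweep set has $\mathrm{F1}\le2a_1/(1+a_1)+o(1)$.*

Take the block model with 20 equal blocks, $q/p=0.15$ and $a_1=0.7$. These are the ratios of one experiment offered for Conjecture 2 in [1]. The hypothesis holds for all $a_0\ge0.8$. Yet $\epsilon=0$ scores at most $14/17+o(1)$, while a positive weight scores nearly 1 when $a_0$ is close to 1. This does not contradict that experiment, which has $a_0=0.8$ and $p^2k=1.25$.

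## 4 Conclusion

The worst-case accuracy of label-weighted flow diffusion is determined by powers of a $2\times2$ matrix. Labels reduce the base of the exponential loss from $1+1/\gamma$ to $\beta$, and no weight reduces it further. The best weight depends on the number of steps needed to cross the cluster, which neither conjecture takes into account.

Our lower bound concerns this method with one seed, unit capacities and a fixed weight. It does not apply to all local algorithms. The critical windows $d^L=\Theta(k)$ remain open.

## Appendix A. Formal version of Theorem 3.3 and proofs

Implicit constants may depend on the fixed parameters. Vectors on $K$ are row vectors, and $\|\cdot\|$ is the $\ell_1$ norm.

**The hard outside graph.** Choose integers $M\to\infty$ with $Md^{L-1}=o(k)$. Then $M=o(d)$. By [13], for every large even $N$ there is a cubic graph $X$ on $N$ nodes whose Laplacian spectral gap is at least an absolute constant. Take $N=2k^3$.

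Replace each edge of $X$ by a path of $M$ edges to get $X'$. Replace each node of $X'$ by an independent set of $M$ nodes, called a *block*, and join adjacent blocks completely. Call the result $H$. The outside graph consists of $k^5$ disjoint copies of $H$, and $q$ is determined by $\gamma$.

We require each block to contain at least $\alpha M$ nodes of each label, where $\alpha=(1-a_0)/2$. Placing $\lceil(1-a_0)M\rceil$ ones in each block achieves this. If $d^{L-1}\log k=o(k)$, we can take $M$ to be a large multiple of $\log k$. Independent flips then achieve it with high probability, by the Chernoff and union bounds.

**Theorem A.1** (Formal version of Theorem 3.3). *Let Assumption 3.2 hold, and fix $c\in\{0,1\}$.*

1. *Suppose $n/k\to\infty$. Fix a finite $\tau>\tau_c$ and let $\theta=\tau k$. With high probability, for every outside graph, $\mathrm{supp}(x)$ misses $o(k)$ nodes of $K_1\cup K_c$ and has at most $\ell\tau k+o(k)$ nodes outside $K$.*
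2. *Fix $\delta>0$ and a finite $f<f_c$. On the hard outside graph, with high probability, for all $\theta\le k^2$, every sweep set $C$ with $|C\cap K_c|\ge\delta k$ has $|C\setminus K|\ge fk$.*

**Outline.** We first solve the diffusion in which mass that leaves $K$ never returns (Lemmas A.2 and A.3). The hard graph returns almost no mass and converts large inflows into false positives (Lemma A.4). This gives the lower bound on false positives (Proposition A.5). A comparison argument gives the upper bound (Proposition A.6). Throughout, we work on the event of Lemma A.7, which is proved at the end of this appendix.

Since $b_1\ge b_0$ and $g_0\ge g_1$, each row sum of $Q$ is at most $b_1/(b_1+g_1)=1/\beta<1$. By contraction, for each $\tau\ge0$ the system
$$b_c\sigma_c=\tau\mu_L(c)+\sum_{c'}b_{c'}(\sigma_{c'}-1)_+Q_{c'c},\qquad c\in\{0,1\}, \tag{3}$$
has a unique solution $\sigma(\tau)$. It is nondecreasing and Lipschitz in $\tau$, and $\sigma(0)=0$. It will describe the mass received by a typical node of each class.

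**Lemma A.2.** *We have $\tau_1\le\tau_0$. Also $\sigma_c(\tau)<1$ for $\tau<\tau_c$, and $\sigma_c(\tau)>1$ for $\tau>\tau_c$.*

*Proof.* Put $\Delta_j=\mu_j(1)/b_1-\mu_j(0)/b_0$. The definition of $Q$ gives
$$\Delta_{j+1}=(1-\epsilon)\left(\frac{\mu_j(1)}{D_1}-\frac{\mu_j(0)}{D_0}\right). \tag{4}$$
We have $b_1/D_1\ge b_0/D_0$, because
$$b_1D_0-b_0D_1=\epsilon(b_1^2-b_0^2)+g_0(b_1-\epsilon b_0)+g_1(\epsilon b_1-b_0)\ge g_1(1+\epsilon)(b_1-b_0)\ge0.$$
So $\Delta_j\ge0$ by induction. Hence for $\tau\le\tau_1$ the solution of (3) is $\sigma_c=\tau\mu_L(c)/b_c\le1$. Beyond $\tau_1$, and as long as $\sigma_0\le1$, the solution is
$$b_1(\sigma_1-1)=\frac{\tau\mu_L(1)-b_1}{1-Q_{11}},\qquad b_0\sigma_0=\tau\mu_L(0)+r(\tau\mu_L(1)-b_1).$$
If $\epsilon>0$, this $\sigma_0$ reaches 1 at $\tau_0$. If $\epsilon=0$, it is identically zero. Finally, (3) shows that $\sigma_c$ is strictly increasing when $\mu_L(c)>0$. ∎

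For adjacent $i,j\in K$ define
$$P_{ij}=\frac{w_{ij}}{\deg_w(i)},\qquad \tilde P_{ij}=\frac{w_{ij}}{dD_{y_i}},$$
and set all other entries to zero. The matrix $\tilde P$ depends only on the edges inside $K$. By Lemma A.7(i), $P_{ij}=(1+o(1))\tilde P_{ij}$ uniformly, and the row sums of $P$ are at most a constant $\kappa<1$.

Let $\pi_j=\mathbf 1_s\tilde P^j$, and let $B_j$ be the ball of radius $j$ around $s$ in $G[K]$. Then $\pi_j$ is supported on $B_j$, and $|B_j|=O(d^j)$. By Lemma A.7(i), $\pi_j(K_c)=\mu_j(c)+o(1)$ for $j\le L$.

The map
$$F(u)=(\theta\mathbf 1_s+uP-\mathbf 1)_+$$
is monotone and contracts the $\ell_1$ norm by the factor $\kappa$. Let $u^\circ$ be its fixed point. Define
$$\bar\sigma_i=\sigma_{y_i}(\theta/k),\qquad z=\theta\sum_{j=0}^{L-1}\pi_j,\qquad \hat u=z+(\bar\sigma-\mathbf 1)_+.$$

**Lemma A.3.** *Uniformly in $\theta>0$,*
$$\|\theta\mathbf 1_s+\hat uP-(z+\bar\sigma)\|=o(\theta)\qquad\text{and}\qquad\|u^\circ-\hat u\|=o(\theta+k).$$

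*Proof.* Since $\|\hat u\|=O(\theta)$, replacing $P$ by $\tilde P$ costs $o(\theta)$. We have
$$\theta\mathbf 1_s+\hat u\tilde P=z+\theta\pi_L+(\bar\sigma-\mathbf 1)_+\tilde P.$$
By Lemma A.7(iii) and (i), the last two vectors are within $o(\theta)$ of the vectors whose values on $K_c$ are, respectively,
$$\frac{\theta\mu_L(c)}{kb_c}\qquad\text{and}\qquad\frac1{b_c}\sum_{c'}b_{c'}(\sigma_{c'}-1)_+Q_{c'c}.$$
These add up to $\sigma_c$ by (3), which proves the first claim.

The vectors $(z+\bar\sigma-\mathbf 1)_+$ and $\hat u$ agree off $B_{L-1}$, and differ by at most 1 at each node of $B_{L-1}$. Hence $\|F(\hat u)-\hat u\|=o(\theta+k)$. The second claim follows from $\|u^\circ-\hat u\|\le\|F(\hat u)-\hat u\|/(1-\kappa)$. ∎

For a vector $u$ on $K$ and $S\subseteq V\setminus K$, define the *leak*
$$\Lambda_S(u)=\sum_{v\in S}\ \sum_{i\in K,\ i\sim v}\frac{w_{iv}u_i}{\deg_w(i)}.$$
It is linear in $u$, and $|\Lambda_S(u)|\le\|u\|$. For $u\ge0$ the total leak is $\Lambda_{V\setminus K}(u)=\|u\|-\|uP\|$. So the early part $z'=\theta\sum_{j=0}^{L-2}\pi_j$ of $z$ satisfies
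$$\Lambda_{V\setminus K}(z')=\theta\sum_{j=0}^{L-2}(|\mu_j|-|\mu_{j+1}|)+o(\theta)=(\ell+o(1))\theta. \tag{5}$$

For the actual solution $x$ and $i\in K$, put $u_i=\deg_w(i)x_i$. By (1),
$$u=(\theta\mathbf 1_s+uP+\xi-\mathbf 1)_+,\qquad \xi_i=\sum_{v\notin K,\ v\sim i}w_{iv}x_v\ge0. \tag{6}$$

**Lemma A.4.** *Let $\theta\le k^2$. Suppose a copy of $H$ is joined to $K$ by a single edge $iv$, with $i\in K$ and $w_{iv}>0$. Let $m=w_{iv}(x_i-x_v)$ be the mass held by the copy. Then $x_v=O(m/M)$. Moreover, for every $t\ge0$, the number $U$ of nodes of the copy with $x>t$ satisfies*
$$m\le U+O(1+Mt)\,(U/M+M).$$

*Proof.* Let $H^\circ$ be the whole copy if $\epsilon>0$, and its nodes with label $y_v$ if $\epsilon=0$. All of the mass $m$ lies in $H^\circ$. Its blocks have between $\alpha M$ and $M$ nodes. Adjacent blocks are completely joined with weights in $[\omega,1]$, where $\omega=\epsilon$ if $\epsilon>0$ and $\omega=1$ otherwise.

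*The potential at $v$.* Effective resistances in $X$ are at most 2 divided by the spectral gap, so those in $X'$ are $O(M)$. Lift a unit flow on $X'$ to $H^\circ$ by spreading it evenly over each complete bipartite graph. This multiplies its energy by $O(M^{-2})$. Spreading a unit flow from one node evenly onto an adjacent block costs energy $O(1/M)$. By Thomson's principle, all effective resistances in $H^\circ$ are $O(1/M)$.

Since $|H^\circ|>\theta$, some $v'\in H^\circ$ has $x_{v'}=0$. Let $\varphi$ be the potential of the unit current from $v$ to $v'$ in $H^\circ$, with $\varphi_{v'}=0$. Then $0\le\varphi\le\varphi_v=O(1/M)$. Writing $\mathcal L^\circ$ for the Laplacian of $H^\circ$, we get
$$x_v=\langle\mathcal L^\circ\varphi,x\rangle=\langle\varphi,m\mathbf 1_v-h\rangle\le m\varphi_v=O(m/M).$$

*The level sets.* Put $t'=4(1+Mt)/(\omega\alpha M)$. Let $\mathcal A$ consist of the block of $v$ and all blocks containing a node with $x>t'$. Let $A\subseteq H^\circ$ be their union.

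Every component of $\{x>t'\}$ in $H^\circ$ contains $v$. Otherwise, a maximizer $j$ of $x$ on that component would have $(\mathcal Lx)_j\ge0$, whereas $(\mathcal Lx)_j=-h_j=-1$. Hence $\mathcal A$ is connected in $X'$.

In a block not containing $v$, nodes with the same label have the same value of $x$, by (1). If that block belongs to $\mathcal A$, it thus has at least $\alpha M$ nodes with $x>t'$. Every node $j$ of an adjacent block then satisfies
$$4Mx_j\ge\deg_w(j)x_j\ge\omega\alpha Mt'-1>4Mt.$$
By connectivity, this covers every block of $\mathcal A$ except possibly the block of $v$ and its at most three neighbors. Therefore $|A|\le U+4M$.

Suppose $\mathcal A$ contains $J$ nodes of degree three in $X'$. Being connected, it contains at least $J-1$ whole subdivided edges, so $|\mathcal A|\ge(J-1)M$. The number of edges of $X'$ leaving $\mathcal A$ is at most
$$2|\mathcal A|+J-2(|\mathcal A|-1)\le|\mathcal A|/M+3.$$
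So $O(|A|/M+M)$ nodes of $H^\circ\setminus A$ are adjacent to $A$. Each has $x\le t'$, and by (1) its inflow $I$ is at most $1+3Mt'=O(1+Mt)$. The mass $m$ is either held in $A$ or flows to these nodes. Hence
$$m\le|A|+O(1+Mt)(|A|/M+M),$$
and the claim follows from $|A|\le U+4M$. ∎

**Proposition A.5.** *Part 2 of Theorem A.1 holds.*

*Proof.* The expected number of pairs of edges from $K$ into a common copy of $H$ is $O(k^2d^2/k^5)=o(1)$. So we may assume that each copy meets at most one such edge. The problem is feasible for $\theta\le k^2$, because $s$ has a neighbor in $O_1$ and hence reaches a whole $H^\circ$.

Lemma A.4 gives $x_v=O(x_i/M)$ for every boundary edge $iv$ of positive weight, so $\xi_i=O(u_i/M)$. By (6), $\|u\|\le\theta+(\kappa+o(1))\|u\|$. Thus $\|u\|=O(\theta)$ and $\|\xi\|=o(\theta)$. Contraction gives $\|u-u^\circ\|\le\|\xi\|/(1-\kappa)$, and Lemma A.3 yields
$$\|u-\hat u\|=o(\theta+k). \tag{7}$$

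Suppose a sweep set has $|C\cap K_c|\ge\delta k$ and $|C\setminus K|<fk$. Let $t=\min_Cx$, so that $C\supseteq\{x>t\}$. Weighted degrees in $K$ are $\Omega(d)$ and $\|u\|=O(\theta)$. Hence $t=O(\theta/(kd))$, and $Mt=o(\theta/k)$.

Consider the $O(d^{L-1})$ copies attached to $B_{L-2}$. Their total mass is $1-o(1)$ times the total leak of $u$ restricted to $B_{L-2}$. Since $\hat u\ge z'$ and $z'$ is supported on $B_{L-2}$, equations (5) and (7) show that this mass is at least $\ell\theta-o(\theta+k)$. Summing Lemma A.4 over these copies gives
$$\ell\theta-o(\theta+k)\le fk+O(1+Mt)\left(fk/M+Md^{L-1}\right)=fk+o(\theta+k).$$
Since $f/\ell<\tau_c$, we get $\theta\le\tau k$ for a fixed $\tau<\tau_c$ and all large $k$.

By Lemma A.3 and (7), the vector $\theta\mathbf 1_s+uP+\xi$ is now within $o(k)$ of $z+\bar\sigma$. On $K_c\setminus B_{L-1}$ the latter is at most $\sigma_c(\tau)<1$. By (6), only $o(k)$ nodes of $K_c$ have $x>0$. This contradicts $|C\cap K_c|\ge\delta k$. ∎

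The upper bound also covers $q$ comparable to $p$, which we need for Theorem 3.6.

**Proposition A.6.** *Suppose $q=O(p)$, fix $\tau>0$, and let $\theta=\tau k$. With high probability, the following hold for every outside graph that makes the problem feasible. If $\tau>\tau_c$, then $\mathrm{supp}(x)$ misses $o(k)$ nodes of $K_c$. The set $S=\mathrm{supp}(x)\setminus K$ satisfies*
$$|S|\le\ell\tau k+\frac qp\sum_{v\in S}\sigma_{y_v}(\tau)+o(k). \tag{8}$$

*Proof.* By (6), $u\ge F(u)$, and iterating gives $u\ge u^\circ$. If $\tau>\tau_c$, then $\hat u\ge\sigma_c-1>0$ on $K_c$. The first claim follows from Lemma A.3.

For $i\in K$, let $h_i^\circ=\min\{1,(\theta\mathbf 1_s+u^\circ P)_i\}$. Summing the fixed point equation gives
$$\theta=\sum_{i\in K}h_i^\circ+\Lambda_{V\setminus K}(u^\circ).$$
By (1) and $u\ge u^\circ$, each $i\in K$ holds at least $h_i^\circ$. Each outside node $v\notin S$ holds $I_v\ge\Lambda_{\{v\}}(u^\circ)$. Each node of $S$ holds 1. Since the total is $\theta$, we obtain
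$$|S|\le\Lambda_S(u^\circ)\le\ell\tau k+\Lambda_S(\nu)+o(k),\qquad \nu:=\theta\pi_{L-1}+(\bar\sigma-\mathbf 1)_+. \tag{9}$$
The second inequality uses Lemma A.3, the identity $\hat u=z'+\nu$, and (5).

Obtain $\nu'$ from $\nu$ by deleting the term $\theta\pi_{L-1}$ at every node where two or more walks of length $L-1$ from $s$ in $G[K]$ end. Each walk contributes $O(k/d^{L-1})$. So Lemma A.7(ii) gives
$$\|\nu-\nu'\|=o(k),\qquad \max_i\nu'_i=O(k/d^{L-1})=o(d).$$
For $v\notin K$, put
$$Z_v=\sum_{i\in K,\ i\sim v}\frac{w_{iv}\nu'_i}{dD_{y_i}}.$$
Then $\Lambda_S(\nu)\le\sum_{v\in S}Z_v+o(k)$.

The vector $\nu'$ and the bounds on it depend only on $G[K]$. Condition on $G[K]$, so that the boundary edges are still independent. We have $\nu'(K_c)/k=\tau\mu_{L-1}(c)+b_c(\sigma_c-1)_+ +o(1)$. Therefore, by (3),
$$\mathbb EZ_v=\frac qd\sum_c\frac{w_{cy_v}\nu'(K_c)}{D_c}=\frac qp\left(\sigma_{y_v}+o(1)\right).$$
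Also,
$$\sum_{v\notin K}\mathrm{Var}\,Z_v=O\!\left(q(n-k)\,d^{-2}\,\|\nu'\|\max_i\nu'_i\right)=o(k).$$
By Markov's inequality, $\sum_v(Z_v-\mathbb EZ_v)^2=o(k)$ with high probability. This event does not involve the outside graph. On it, Cauchy–Schwarz gives $\sum_{v\in S}(Z_v-\mathbb EZ_v)=o(k)$ for all sets $S$ with $|S|\le\theta$. Substituting into (9) proves (8). ∎

*Proof of Theorems A.1 and 3.3.* Suppose $n/k\to\infty$, so that $q=o(p)$. With high probability $G[K_1]$ is connected, since $d\gg\log k$. The number of nodes of $O_1$ adjacent to $K_1$ is binomial with mean $\Omega(\min\{n,kd\})\gg k$. So with high probability the problem is feasible for every outside graph. Proposition A.6 and $\tau_1\le\tau_0$ now give part 1 of Theorem A.1. Taking $\tau$ close to the better of $\tau_1$ and $\tau_0$ gives part 1 of Theorem 3.3.

For part 2, apply Proposition A.5 to a sweep set $C$, with $f$ arbitrarily close to the relevant $f_c$ (arbitrarily large if $f_c=\infty$).

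- If $|C\cap K_0|\ge\delta k$, then $\mathrm{F1}(C)\le2/(2+f)$, with $f$ close to $f_0$.
- Otherwise, if $|C\cap K_1|\ge\delta k$, then $\mathrm{F1}(C)\le2(a_1+\delta)/(1+a_1+f)+o(1)$, with $f$ close to $f_1$.
- In the remaining case, $\mathrm{F1}(C)\le4\delta$.

Since $\delta$ is arbitrary, the result follows. ∎

### A.1 Concentration results

**Lemma A.7.** *With high probability:*

(i) *Uniformly over $i\in K$ and $c\in\{0,1\}$, node $i$ has $(b_c+o(1))d$ neighbors in $K_c$ and $(g_c+o(1))d$ neighbors in $O_c$.*

(ii) *Among the walks of length $L-1$ from $s$ in $G[K]$, only $o(d^{L-1})$ share their endpoint with another such walk.*

(iii) *$\|\pi_L-\bar\mu\|=o(1)$, where $\bar\mu_i=\mu_L(y_i)/(b_{y_i}k)$.*

*Proof.* Part (i) follows from the Chernoff and union bounds, since $d\ge k^{1/L}$ for large $k$.

For (ii), let $N_j$ be the number of nodes at distance $j$ from $s$ in $G[K]$. Given the earlier layers, $N_j$ is binomial with parameters $k-|B_{j-1}|$ and $1-(1-p)^{N_{j-1}}$. Since $d^{L-1}=o(k)$, induction and the Chernoff bound give $N_j=(1+o(1))d^j$ for $j\le L-1$. By (i), there are $(1+o(1))d^{L-1}$ walks of length $L-1$. They have at least $N_{L-1}$ distinct endpoints, which proves (ii).

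For (iii), fix $i\ne s$ and a label sequence $c_0=1,c_1,\dots,c_L=y_i$. Let $Y$ count the simple paths from $s$ to $i$ in $G[K]$ with these labels. Then
$$\mathbb EY=(1+o(1))\frac{d^L}{k}\prod_{j=1}^{L-1}b_{c_j}\to\infty.$$
Suppose two distinct such paths in the complete graph on $K$ share $e\ge1$ edges. Each shared segment contains at most one of $s$ and $i$, so the paths share at least $e$ interior nodes. There are $O(k^{2L-2-e})$ such pairs, and each is present with probability $p^{2L-e}$. Hence
$$\mathrm{Var}\,Y\le\mathbb EY+O((\mathbb EY)^2/d),$$
and so $\mathbb E|Y-\mathbb EY|=o(d^L/k)$.

Each path contributes $\prod_{j=1}^Lw_{c_{j-1}c_j}/(dD_{c_{j-1}})$ to $\pi_L(i)$. Summed over label sequences, the expected contribution is $\bar\mu_i+o(1/k)$. Other walks contribute nonnegative amounts. Thus $\mathbb E(\bar\mu_i-\pi_L(i))_+=o(1/k)$ uniformly in $i\neq s$. Markov's inequality gives $\|(\bar\mu-\pi_L)_+\|=o(1)$ with high probability. By (i), both vectors have total mass $|\mu_L|+o(1)$, which proves (iii). ∎

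## Appendix B. Proofs on the choice of edge weight

Write
$$\Phi_L(\epsilon)=\frac{2}{2+\min\{\psi(\epsilon),f_0(\epsilon)\}},\qquad \psi(\epsilon)=\frac{b_0}{b_1}+\frac{\ell}{\mu_L(1)}.$$
We have $|\mu_j|\le\beta^{-j}$, and $\mu_L(0)>0$ when $\epsilon>0$. Hence
$$\psi(\epsilon)>\psi(0)=b_0/b_1+\beta^L-\beta\qquad\text{for }\epsilon>0. \tag{10}$$
So a positive $\epsilon$ beats $\epsilon=0$ if $f_0(\epsilon)<\psi(0)$, and loses if $f_0(\epsilon)>\psi(0)$.

*Proof of Corollary 3.4.* Rearranging (2) gives
$$\frac1{\tau_0}=|\mu_L|-\frac{b_0b_1(1-r)}{b_0+rb_1}\,\Delta_L. \tag{11}$$
Since $r\le1$ and $\Delta_L\ge0$, we have $f_0\ge\ell/|\mu_L|\ge\beta^L-\beta$. Together with (10) and $b_0\le b_1$, this proves the displayed bounds.

Put $\lambda=\gamma/(1+\gamma)$. At $\epsilon=1$ we have $\mu_j(c)=\lambda^jb_c$ for $j\ge1$, and $f_0=\lambda^{-L}-\lambda^{-1}<\psi(1)$. If $a_0=a_1=1/2$, then $\beta=1/\lambda$, so $\epsilon=1$ attains the upper bound.

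Now suppose $\chi=a_0+a_1-1>0$. Put $b=b_1-b_0$, and let primes denote derivatives in $\eta=1-\epsilon$ at $\eta=0$. Both row sums of $Q$ equal $\lambda$ at $\eta=0$. Their logarithmic derivatives are $(1-\lambda)\chi$ for row 1 and $-(1-\lambda)\chi$ for row 0. Hence
$$(\log|\mu_j|)'=(1-\lambda)\chi\,(1+(j-1)b)>0\qquad(j\ge1),$$
and in particular $\ell'<0$.

By (4), $\Delta_L=\eta\lambda^Lb+O(\eta^2)$. At $\eta=0$ we have $r=b_0/(b_0+1/\gamma)$, so $b_0(1-r)/(b_0+rb_1)=1-\lambda$. Now (11) and $1+b=2b_1$ give
$$(\log(1/\tau_0))'=(1-\lambda)\big[\chi(1+(L-1)b)-b_1b\big]\ge(1-\lambda)b_1(2a_0-1)\ge0.$$
Thus $f_0'<0$, and any $\epsilon$ slightly below 1 improves on $\epsilon=1$. ∎

For $L=2$ and $\epsilon>0$, put $e=g_1+\epsilon g_0$. Then $\ell=e/D_1$ and $r=\epsilon b_0/(\epsilon b_0+e)$. Substituting into (2) gives
$$\tau_0=\frac{D_1(1+e/\epsilon)}{b_1+\epsilon b_0+b_0g_1(1-\epsilon^2)/D_0},\qquad f_0\le\frac{e(1+e/\epsilon)}{b_1+\epsilon b_0}. \tag{12}$$

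*Proof of Theorem 3.5.* **Part 1.** Put $y=g_1/g_0$ and $\zeta=g_0/b_1$. Then $\epsilon=y/2$, $0<y\le1$ and $0<\zeta\le b_0/b_1\le1$. Also $b_1\le1/(1+\zeta)$, so $g_0\le\zeta/(1+\zeta)$. Since $e=3yg_0/2$, equations (12) and (10) give
$$f_0\le\frac{3y\zeta(1+4\zeta)}{(1+\zeta)(2+y\zeta)},\qquad \psi(0)\ge\zeta(1+y+y^2\zeta).$$
The first bound is strictly smaller than the second, because
$$\begin{aligned}&(1+\zeta)(2+y\zeta)(1+y+y^2\zeta)-3y(1+4\zeta)\\&\qquad=(1-2y\zeta)^2+(1-y)(1+2\zeta-3y\zeta)+y\zeta^2(1-y+y^2)+y^3\zeta^3.\end{aligned}$$
Every term on the right is nonnegative, and the last is positive.

**Part 2.** Take $a_1=1/2$, $a_0=2/3$ and $\gamma=4/3$. Then $\beta=3/2$ and $\psi(0)=23/8$. With label 1 listed first,
$$Q=\begin{pmatrix}\frac2{3+4\epsilon}&\frac{2\epsilon}{3+4\epsilon}\\[2pt]\frac{2\epsilon}{4+3\epsilon}&\frac2{4+3\epsilon}\end{pmatrix},\qquad r=\frac{2\epsilon}{1+4\epsilon}.$$
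Put $R=16(1+\epsilon)(23+36\epsilon+27\epsilon^2+12\epsilon^3)$. For $L=3$, formula (2) gives
$$\ell=\frac{20+83\epsilon+96\epsilon^2+32\epsilon^3}{(3+4\epsilon)^2(4+3\epsilon)},\qquad \tau_0=\frac{(1+6\epsilon)(3+4\epsilon)^2(4+3\epsilon)^2}{\epsilon R}.$$
Therefore
$$\epsilon(f_0-3)=\frac{80-232\epsilon+153\epsilon^2+1190\epsilon^3+720\epsilon^4}{R}.$$
This is positive on $[0,1]$, since $40+40+1190\epsilon^3\ge360\epsilon$ by the AM–GM inequality. So $f_0>3>\psi(0)$ for all $\epsilon>0$.

These parameters have $b_0=g_0$. The functions $r/\epsilon$ and $\mu_3(0)/\epsilon$ extend continuously and positively to $\epsilon=0$, so $\epsilon f_0$ is jointly continuous in $(\epsilon,\gamma)\in[0,1]\times(0,\infty)$. By compactness, $f_0>3>\psi(0)$ persists for $\gamma$ slightly above $4/3$, where $b_0>g_0$.

**Part 3.** Since $\psi(0)<\beta^L$, it suffices to show $f_0\ge\beta^L$ for all $\epsilon>0$. We always have $\ell\ge1-1/\beta$. In this part the implicit constants do not depend on $L$ or $\epsilon$.

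The condition $a_0+a_1>1$ is equivalent to $b_0/(b_0+g_0)<1/\beta$. Since $Q_{00}\le b_0/(b_0+g_0)$ and $Q_{10}=O(\epsilon)$,
$$\mu_L(0)=\sum_{j<L}\mu_j(1)Q_{10}Q_{00}^{L-1-j}=O(\epsilon\beta^{-L}).$$
Also $r=O(\epsilon)$, so $f_0=\Omega(\beta^L/\epsilon)$. This settles $\epsilon\le\epsilon_0$, for some $\epsilon_0>0$ independent of $L$.

For $\epsilon\in[\epsilon_0,1]$, both row sums of $Q$ are at most $1/\beta_*$ for a constant $\beta_*>\beta$. By (11), $f_0\ge(1-1/\beta)\beta_*^L$, which exceeds $\beta^L$ for large $L$. ∎

*Proof of Theorem 3.6.* At $\epsilon=0$ the support contains only nodes with label 1, which gives the stated upper bound.

Take $\epsilon=\sqrt{1-a_0}$. As $a_0\to1$, we have $e\to0$, $e/\epsilon\to1/\gamma$, $g_1/\epsilon\to0$ and $D_1\to b_1$. So (12) gives $f_0\to0$ and $\tau_0\to1+1/\gamma$. On the other hand, $n/k\to1+1/(\gamma\rho)>1+1/\gamma$. With high probability, the edges touching $K$ already connect the whole graph. Hence the problem is feasible when $a_0$ is close to 1 and $\tau$ is slightly above $\tau_0$.

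By Proposition A.6, the support then misses $o(k)$ nodes of $K$. We have $Q_{c0}/b_0\ge\epsilon Q_{c1}/b_1$ for both $c$, so (3) gives $\sigma_1\le\sigma_0/\epsilon$. Also $(q/p)|O_1|=(g_1+o(1))k$. Splitting the sum in (8) by label yields
$$(1-\rho\sigma_0)\,|S|\le\big(\ell\tau+g_1\sigma_0/\epsilon+o(1)\big)k.$$
As $\tau\downarrow\tau_0$ we have $\sigma_0\to1$, so the resulting bound on $|S|/k$ approaches $(f_0+g_1/\epsilon)/(1-\rho)$. This tends to 0 as $a_0\to1$. Choosing first $a_0$ and then $\tau$ gives $\mathrm{F1}(\mathrm{supp}(x))\ge1-\delta$ with high probability. ∎
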